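# Fixed-depth QAOA landscapes are Fourier sparse in mean square on every integer-weighted graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, at any fixed depth, the cost function of the Quantum Approximate Optimization Algorithm (QAOA) is approximated by a number of Fourier modes that does not depend on the instance. This holds for all two-body Ising Hamiltonians with integer coefficients, with no bound on the number of qubits, the degrees or the weights. The cost is normalised by the total weight, and the error is any fixed constant in root mean square over uniformly random angles. In this sense the landscape can be computed classically in polynomial time, and basis pursuit denoising recovers it from logarithmically many single shots. The main tool is a Littlewood–Offord theorem for QAOA states. Our constants grow as a tower in the depth. We show that at least exponential growth is necessary, and that mean-square error cannot be replaced by uniform error.

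## I. Introduction

Training a variational quantum algorithm means evaluating one function many times. If this cost function has few significant Fourier coefficients, the evaluations can be replaced by one batch of random samples and classical post-processing. Fontana, Rungger, Duncan and Cîrstoiu [1] proposed this approach and tested it on QAOA [2]. On random 3-regular graphs, they found that the sparsity is stable as the number of qubits grows. They asked whether sparsity can be proved for classes of algorithms of increasing size. They also raised the possibility that such landscapes are classically simulable, or well approximated by smaller systems. Further numerical studies followed [3, 4].

Existing theory covers special cases. At depth one there are closed formulas [5]. At bounded degree, each term of the cost has a bounded light cone [2, 6], and this argument extends to bounded local treewidth [7]. Some random dense models can be solved in the infinite-size limit [8]. On a general graph, however, two layers can spread a light cone over the whole system. Exact evaluation at any fixed depth $p\ge2$ is NP-hard [7] and indeed #P-hard [9]. Hadfield [9] asks how much of this hardness survives at constant additive error.

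Pauli propagation computes Fourier expansions of cost functions [10, 11] and is used to set QAOA angles in practice [12]. Its error guarantees rely on noise [11], on independent locally scrambling gates [13], or on small parameter patches [14]. Noiseless QAOA over its full parameter range has none of these. It offers only $2p$ random numbers, however many gates it contains.

Firstly, we show that these $2p$ numbers suffice. For fixed depth and fixed mean-square accuracy, every integer Ising instance has a sparse landscape, and a deterministic classical algorithm finds it in polynomial time.

Secondly, we identify the reason. With random mixer angles, a shallow QAOA circuit cannot concentrate any linear function of many output bits on a single value. This holds for arbitrary diagonal cost layers, and it takes the place of the light cone in the proof.

Finally, we derive a mean-square guarantee for the recovery method of [1] and show that large MaxCut landscapes are approximated by those of bounded-size graphs. Two examples mark the limits of these results.

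## II. Sparsity of QAOA cost functions

We consider nonzero Hamiltonians on $N$ qubits of the form

$$
H=\sum_{u<v}J_{uv}Z_uZ_v+\sum_u h_uZ_u,\qquad J_{uv},h_u\in\mathbb Z, \tag{1}
$$

with total weight $W=\sum|J_{uv}|+\sum|h_u|$. Up to scale and shift, these include weighted MaxCut and all quadratic binary optimisation problems with rational data. With $B=\sum_vX_v$, the QAOA states and the normalised cost function are

$$
|\psi_0\rangle=|+\rangle^{\otimes N},\qquad 
|\psi_t\rangle=e^{-i\beta_tB}e^{-i\gamma_tH}|\psi_{t-1}\rangle,\qquad 
C(\boldsymbol\theta)=\frac{\langle\psi_p|H|\psi_p\rangle}{W},
$$

where $\boldsymbol\theta=(\boldsymbol\gamma,\boldsymbol\beta)\in[0,2\pi)^{2p}$.

The function $C$ is a trigonometric polynomial with values in $[-1,1]$. Its frequencies lie in a box $\Lambda$ with $n=((4W+1)(4N+1))^p$ points. We write $\|f\|_2$ for the root mean square of $f$ over uniform angles, and $\|\hat f\|_1$ for the sum of the moduli of its Fourier coefficients.

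### A. Calculating a sparse approximation

**Theorem 1 (Fixed-depth QAOA cost functions are sparse).** *Let $p\ge1$ and $0<\epsilon\le1/2$. There is a number $\Gamma=\Gamma(p,\epsilon)\ge1$ such that every Hamiltonian of the form (1) admits a real trigonometric polynomial $f$ with*

$$
\|C-f\|_2\le\epsilon,\qquad \|\hat f\|_1\le\Gamma .
$$

*Keeping at most $s=\Gamma^2/\epsilon^2$ of its coefficients gives error at most $2\epsilon$. A deterministic classical algorithm computes $f$ from $H$ in time $\mathrm{poly}(\Gamma,N,\log W)$. The number $\Gamma$ is at most a tower of $O(p)$ exponentials in $1/\epsilon$.*

The proof is in Appendix B. By Chebyshev's inequality, $|C-f|\le\sqrt\epsilon$ outside a fraction $\epsilon$ of the angles. The hardness found in [7, 9] therefore disappears at constant error and typical angles, even on worst-case graphs.

The number of significant frequencies is bounded, but their size is not. They can be of order $W$, and their positions depend on the instance.

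### B. Random mixers prevent concentration

The algorithm propagates the observable backwards through the circuit. A cost layer turns an operator on a few qubits into terms of the form

$$
|x\rangle\langle y|\otimes e^{i\gamma\,\mathbf a\cdot\mathbf Z},\qquad \mathbf a\cdot\mathbf Z=\sum_va_vZ_v,
$$

where $\mathbf a$ is supported on the neighbours of those qubits. If the support is small, the term is still local and can be propagated further. If it is large, we discard the term. This is harmless unless $\mathbf a\cdot\mathbf z$ is concentrated on a few values when the state is measured.

For independent random signs, the Littlewood–Offord theorem rules out such concentration [15]. QAOA outputs can be strongly correlated, and one random mixer does not repair this for a general input state. For instance, a product of singlets has $\sum_vZ_v=0$ after every global rotation. The next theorem shows that shallow circuits with random mixers rarely reach states of this kind.

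**Theorem 2 (Littlewood–Offord theorem for QAOA).** *There is an absolute constant $b\ge1$ with the following property. Fix any diagonal unitaries $V_1,\dots,V_t$, and let $\mathbf z\in\{\pm1\}^N$ be the outcome of measuring*

$$
e^{-i\beta_tB}V_t\cdots e^{-i\beta_1B}V_1|+\rangle^{\otimes N}
$$

*in the computational basis. If $\mathbf a\in\mathbb R^N$ has $K\ge1$ nonzero entries, then for independent uniform $\beta_1,\dots,\beta_t$,*

$$
\mathbb E_{\boldsymbol\beta}\sum_{\ell\in\mathbb R}\Pr[\mathbf a\cdot\mathbf z=\ell]^2\le b^{\,t+1}K^{-c},\qquad c=\tfrac1{2800}.
$$

This is proved in Appendix C, with no attempt to optimise $c$. The $V_j$ need not be local or efficient, and the bound remains polynomially small up to depth a small multiple of $\log K$. In that range, no choice of penalty terms lets QAOA satisfy a $K$-variable linear equality with constant probability at random mixer angles. The known concentration bounds for QAOA [16] control large deviations, whereas Theorem 2 controls individual values.

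## III. Sparse cost function recovery

### A. Basis pursuit recovers the landscape

Draw $m$ independent uniform points $\boldsymbol\theta_i$. Run the circuit once at each point, and record the normalised energy $y_i=H(\mathbf z_i)/W$ of the measured string. With $\Phi_{i\mathbf k}=e^{i\mathbf k\cdot\boldsymbol\theta_i}$, basis pursuit denoising (BPDN) [17] solves

$$
\min_{\hat g\in\mathbb C^\Lambda}\ \frac1m\sum_{i=1}^m\big|(\Phi\hat g)_i-y_i\big|^2+\lambda\|\hat g\|_1 . \tag{2}
$$

**Theorem 3 (QAOA cost functions are recoverable in mean square).** *In the setting of Theorem 1, let $\lambda=\epsilon^2/\Gamma$ and $0<\delta<1$. A number of shots*

$$
m=O\!\left(\Gamma^4\epsilon^{-12}\log(n/\delta)\right)
$$

*suffices for every minimiser of (2) to satisfy $\|C-g\|_2\le2\epsilon$, with probability at least $1-\delta$.*

The proof is in Appendix D. For fixed $p,\epsilon,\delta$, the number of shots is logarithmic in $NW$. They can all be taken asynchronously, as envisaged in [1]. The convex program has polynomial size whenever $W$ is polynomial in $N$.

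### B. Imprecise angles and small systems

Suppose that each of the $2p$ angles is set with an independent error, uniform in $[-\eta,\eta]$ and redrawn for each shot. Let $C_\eta$ be the resulting average cost. The mean-square guarantee then becomes a guarantee at every point.

**Corollary 4 (Imprecise QAOA is classically predictable).** *Fix $p$, $\eta\in(0,\pi]$ and $\epsilon>0$. For every Hamiltonian (1), a classical polynomial-time algorithm outputs a function within $\epsilon$ of $C_\eta$ at all angles, together with a point where $C_\eta$ is within $\epsilon$ of its minimum.*

**Corollary 5 (Large graphs have small surrogates).** *For every $p$ and $\epsilon>0$ there is an $N_0$ such that the normalised depth-$p$ landscape of any unweighted MaxCut instance is within $\epsilon$, in root mean square, of that of an instance with at most $N_0$ vertices.*

Both are proved in Appendix E. The second uses compactness and gives no explicit $N_0$.

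### C. Narrow gorges prevent uniform sparsity

**Proposition 6 (Limits of sparsity).** *Consider unweighted MaxCut, so that $H$ is the sum of $Z_uZ_v$ over the edges.*

1. *For a single edge at depth $p$, every trigonometric polynomial $g$ with $\|C-g\|_2\le1/4$ has at least $\frac38\,4^p$ terms.*
2. *For the complete graph at depth one, every trigonometric polynomial $g$ with $\sup|C-g|\le1/10$ has $\Omega(\log N/\log\log N)$ terms.*

See Appendix F. The first part agrees with the exponential trend in depth observed in [1]. The second comes from a gorge of width $N^{-1/2}$, and is an instance of the uncertainty principle discussed there.

## IV. Discussion

At bounded degree, which includes the experiments of [1], Theorem 1 already follows from light cones. Its content is that neither locality nor randomness of the instance is needed. It covers dense graphs, graphs with hubs, and weights chosen to create cancellations. Real weights are treated in Appendix G.

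The theorem does not locate the optimum of $C$. On graphs of large degree $\Delta$, good angles often lie in a window $\gamma=O(\Delta^{-1/2})$, which a fixed mean-square error does not resolve. Theorem 1 and Corollary 4 show that such fine tuning is necessary if the cost of fixed-depth QAOA is to be classically hard to predict at constant accuracy.

Our constants are far too large for practical use, and the gap between a tower and $4^p$ remains open. For cost functions with three-body or higher terms, the same strategy would need a version of Theorem 2 for polynomials. The proof also uses a new mixer angle in each layer, so it does not cover schedules that repeat one pair of angles.

## V. Conclusion

We have shown that Fourier sparsity in mean square holds for fixed-depth QAOA on all integer Ising instances. This gives a standard family of variational algorithms for which sparse recovery provably works at every system size. The argument that proves sparsity also computes the approximation classically.

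---

# APPENDIX

## Appendix A: Notation and conventions

We write $x\lesssim y$ or $x=O(y)$ for bounds with an absolute constant. For operators, $\|\cdot\|$ and $O(\cdot)$ refer to the operator norm, and $\mathbf 1[|A|>L]$ is a spectral projector. Angles are uniform on $[0,2\pi)$ unless stated otherwise. We use

$$
e^{i\beta X}Ze^{-i\beta X}=Z\cos2\beta+Y\sin2\beta,\qquad 
e^{i\beta X}Ye^{-i\beta X}=Y\cos2\beta-Z\sin2\beta .
$$

A *field* is a sum $A=\sum_vA_v$ in which $A_v$ is Hermitian and acts on qubit $v$. The Gaussian window is $F(x)=e^{-x^2/2}=\mathbb E\,e^{igx}$, with $g$ standard normal.

We need the Berry–Esseen theorem [18] in the following form. For independent uniform signs $z_v$ and $\sigma^2=\sum w_v^2$, the distribution function of $\sum w_vz_v/\sigma$ is uniformly within $O(\sum|w_v|^3/\sigma^3)$ of the standard normal one.

## Appendix B: Proof of Theorem 1

We assume Theorem 2, whose proof is independent of this appendix.

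Let $P$ be a Pauli string with support $I$, where $|I|\le k$. Expanding in the computational basis of $I$ gives

$$
e^{i\gamma H}e^{i\beta B}Pe^{-i\beta B}e^{-i\gamma H}
=\sum_{x,y\in\{\pm1\}^I}\mu_{xy}(\beta)\,e^{i\gamma\omega_{xy}}\,|x\rangle\langle y|\otimes e^{i\gamma\,\mathbf a^{xy}\cdot\mathbf Z}. \tag{B1}
$$

Here $\omega_{xy}=H_I(x)-H_I(y)$, where $H_I$ collects the terms of $H$ supported inside $I$. The vector $\mathbf a^{xy}$ is supported outside $I$, with

$$
a^{xy}_v=\sum_{u\in I}J_{uv}(x_u-y_u).
$$

The coefficient $\mu_{xy}$ is a product of single-qubit matrix entries, each equal to $0$, $1$, $\cos2\beta$ or $\sin2\beta$ up to a constant phase.

**Algorithm.** Start from $O_p=H/W$. For $t=p,\dots,1$, obtain $O_{t-1}$ as follows.

1. Apply (B1), with angles $\gamma_t,\beta_t$, to each Pauli string of $O_t$.
2. Discard each term for which $\mathbf a^{xy}$ has more than $K_t$ nonzero entries.
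3. Expand the remaining terms in Pauli strings and Fourier modes.

Return $f=\langle\psi_0|O_0|\psi_0\rangle$. The discarding rule is symmetric in $x$ and $y$, so each $O_t$ is Hermitian and $f$ is real.

The cut-offs are defined by $k_p=2$, $\Gamma_p=1$ and

$$
K_t=\left\lceil\left(\frac{b^p\,p^2\,16^{k_t}\,\Gamma_t^2}{\epsilon^2}\right)^{1/c}\right\rceil,\qquad 
k_{t-1}=k_t+K_t,\qquad 
\Gamma_{t-1}=4^{k_t}2^{K_t}\Gamma_t .
$$

We set $\Gamma=\Gamma_0$.

**Size of the expansion.** Measure operator-valued trigonometric polynomials by the $\ell_1$ norm of their coefficients in the basis $e^{i\mathbf k\cdot\boldsymbol\theta}P$. This norm is submultiplicative. The factors $\mu_{xy}$, $e^{i\gamma\omega_{xy}}$ and $|x\rangle\langle y|$ have norm at most $1$, and each $e^{i\gamma a_vZ_v}$ has norm at most $2$. There are at most $4^k$ pairs $x,y$. By induction, $O_t$ has norm at most $\Gamma_t$ and Pauli weight at most $k_t$. Hence $\|\hat f\|_1\le\Gamma$.

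Step $t$ turns one basis element into at most $4^{k_t}\cdot2^{k_t}\cdot2^{k_t}\cdot4^{K_t}=(\Gamma_{t-1}/\Gamma_t)^2$ elements. Each term of $H$ thus produces at most $\Gamma^2$ elements, with exactly computable coefficients in $\mathbb Q(i)$. This gives the running time.

Since $2^{k_t}\le4\Gamma_t$, the numbers $x_t=2^p\Gamma_t/\epsilon$ satisfy $x_{t-1}\le\exp(x_t^{O(1)})$. This gives the tower bound.

**Error.** Consider a term discarded at step $t$, and let $\Pi_\ell=\mathbf 1[\mathbf a^{xy}\cdot\mathbf Z=\ell]$. Its expectation, without the scalar prefactor, is

$$
q=\sum_\ell e^{i\gamma_t\ell}\,\langle\psi_{t-1}|\big(|x\rangle\langle y|\otimes\Pi_\ell\big)|\psi_{t-1}\rangle .
$$

The operator $|x\rangle\langle y|$ has norm one and commutes with $\Pi_\ell$. The coefficient of $e^{i\gamma_t\ell}$ therefore has modulus at most $\langle\psi_{t-1}|\Pi_\ell|\psi_{t-1}\rangle$.

The state $\psi_{t-1}$ does not depend on $\gamma_t$. We apply Parseval's identity in $\gamma_t$, and then Theorem 2 for each fixed value of $\gamma_1,\dots,\gamma_{t-1}$:

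$$
\|q\|_2^2\le\mathbb E\sum_\ell\langle\psi_{t-1}|\Pi_\ell|\psi_{t-1}\rangle^2\le b^pK_t^{-c}. \tag{B2}
$$

Put $f_t=\langle\psi_t|O_t|\psi_t\rangle$, so that $f_p=C$ and $f_0=f$. The supremum of a trigonometric polynomial is at most its coefficient $\ell_1$ norm. Thus

$$
\|f_t-f_{t-1}\|_2\le\Gamma_t\,4^{k_t}\,(b^pK_t^{-c})^{1/2}\le\epsilon/p .
$$

Summing over $t$ gives $\|C-f\|_2\le\epsilon$.

Finally, delete the coefficients of $f$ with modulus below $\epsilon^2/\Gamma$. At most $\Gamma^2/\epsilon^2$ remain, and the deleted part has squared norm at most $(\epsilon^2/\Gamma)\Gamma=\epsilon^2$. ∎

## Appendix C: Proof of Theorem 2

We first bound the probability that a sum with many comparable coefficients falls in a short interval. We then reduce arbitrary coefficients to that case. The first step uses the fact that fields with small terms approximately obey the Heisenberg commutation relations, as in quantum central limit theorems [19]. Bounding point probabilities through characteristic functions is a classical method [20].

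### 1. Two Gaussian windows

**Lemma 7.** *Let $G_1,G_2,G_3$ be fields with $\|G_{j,v}\|\le r_v$. Then*

$$
e^{iG_1}e^{iG_2}e^{iG_3}=e^{i(G_1+G_2+G_3)}\exp\Big(-\tfrac12\sum_{j<k}[G_j,G_k]\Big)+O\Big(\sum_vr_v^3\Big).
$$

*Proof.* Both products factorise over the qubits. On one qubit their Taylor expansions agree to second order, which gives error $O(r_v^3)$ for $r_v\le1$. For $r_v>1$ the same bound holds because both products are unitary. Errors add under tensor products of unitaries. ∎

If two commuting observables are small on a vector, so are their linear combinations. The next lemma extends this to fields, with a bound that does not involve the size of their commutator.

**Lemma 8.** *Let $A_1,A_2$ be fields with $\|A_{j,v}\|\le r_v$, and let $\tau=\sum_vr_v^3$. For $x,y\in[-1,1]$ and $L>0$,*

$$
\big\|\mathbf 1[|xA_1+yA_2|>L]\,F(A_1)F(A_2)\big\|\lesssim L^{-1/3}+\tau^{1/2}.
$$

*Proof.* We may assume $L\ge1$ and $\tau\le1$. Write $F_j=F(A_j)$, $D=i[A_1,A_2]$ and $\Pi=\mathbf 1[|D|>d]$, where $d=L^{2/3}$.

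We first treat the range of $\Pi$. Let $g,g',u$ be independent centred Gaussians with variances $1,1,2$. By Lemma 7,

$$
F_2F_1^2F_2=\mathbb E\,e^{igA_2}e^{iuA_1}e^{ig'A_2}
=\mathbb E\,e^{i(uA_1+(g+g')A_2)}\,e^{iu(g'-g)D/2}+O(\tau).
$$

The variables $g+g'$ and $g'-g$ are independent. Averaging over the latter replaces the last exponential by $e^{-u^2D^2/4}$. Multiplying by $\Pi$ on both sides gives

$$
\|F_1F_2\Pi\|^2\le\mathbb E\,e^{-u^2d^2/4}+O(\tau)=(1+d^2)^{-1/2}+O(\tau). \tag{C1}
$$

For the range of $1-\Pi$, note that $\|[A_j,D]\|\le4\tau$. Taylor's formula with integral remainder gives

$$
e^{-igA_1}A_2e^{igA_1}=A_2-gD+O(g^2\tau),
$$

and likewise $[D,F_2]=O(\tau)$. Let $M=\mathbb E\,ge^{igA_1}$, which has norm at most $1$. Then

$$
A_2F_1F_2=F_1A_2F_2-MF_2D+O(\tau).
$$

Since $\|A_jF_j\|\le1$ and $\|D(1-\Pi)\|\le d$, we obtain

$$
\|(xA_1+yA_2)F_1F_2(1-\Pi)\|\lesssim1+d. \tag{C2}
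$$

By (C1) and (C2), the norm in the statement is $O(d^{-1/2}+\tau^{1/2}+(1+d)/L)$. Substituting $d=L^{2/3}$ finishes the proof. ∎

### 2. Short intervals

For fixed diagonal unitaries $V_t$, define the averaged states

$$
\rho_0=|+\rangle\langle+|^{\otimes N},\qquad 
\rho_t=\mathbb E_\beta\,e^{-i\beta B}V_t\rho_{t-1}V_t^\dagger e^{i\beta B}.
$$

Each $\rho_t$ commutes with $B$.

**Lemma 9.** *There is an absolute constant $b_0\ge1$ with the following property. Let $\mathbf w\in[-1,1]^N$ have Euclidean norm $\sigma\ge1$, and let $S=\mathbf w\cdot\mathbf Z$. For all $t\ge0$ and $R\ge\sigma^{3/4}$,*

$$
\operatorname{Tr}\rho_t\,\mathbf 1[|S|\le R]\le b_0^{\,t+1}(R/\sigma)^{1/7}.
$$

*Proof.* The claim is trivial for $R\ge\sigma$, so let $R<\sigma$. For $t=0$, the Berry–Esseen theorem bounds the left side by $O((R+1)/\sigma)$, which suffices.

For $t\ge1$, put

$$
\omega=V_t\rho_{t-1}V_t^\dagger,\qquad S(\beta)=e^{i\beta B}Se^{-i\beta B},\qquad T=\mathbb E_\beta F(S(\beta)/R).
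$$

The left side is at most $e^{1/2}\operatorname{Tr}\omega T$. Because $V_t$ is diagonal, $S$ has the same distribution in $\omega$ as in $\rho_{t-1}$.

Let $Q_L=\mathbf 1[|S|>LR]$, and use the identity

$$
\sin(2\beta_2)\,S(\beta_1)-\sin(2\beta_1)\,S(\beta_2)=\sin(2\beta_2-2\beta_1)\,S .
$$

Apply Lemma 8 to $A_j=S(\beta_j)/R$, for which $\tau\le\sigma^2/R^3\le R/\sigma$. Averaging over independent $\beta_1,\beta_2$ gives, for $1\le L\le\sigma/R$,

$$
\|Q_LT^2\|\lesssim\mathbb E\,\big(L|\sin(2\beta_2-2\beta_1)|\big)^{-1/3}+(R/\sigma)^{1/2}\lesssim L^{-1/3}.
$$

Now $\|T^{1/2}Q_L\|^4=\|Q_LTQ_L\|^2\le\|Q_LT^2Q_L\|$. Hence $\|T^{1/2}Q_L\|\lesssim L^{-1/12}$ in the same range.

Let $j_*=\lfloor\log_2(\sigma/R)\rfloor$. Split the identity into $P_0=1-Q_1$, the projectors $P_j=Q_{2^{j-1}}-Q_{2^j}$ for $1\le j\le j_*$, and $Q_{2^{j_*}}$. The triangle inequality for the Hilbert–Schmidt norm of $T^{1/2}\omega^{1/2}$ and the induction hypothesis give

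$$
\begin{aligned}
(\operatorname{Tr}\omega T)^{1/2}
&\le\sum_{j=0}^{j_*}\|T^{1/2}P_j\|\,(\operatorname{Tr}\omega P_j)^{1/2}+\|T^{1/2}Q_{2^{j_*}}\|\\
&\lesssim b_0^{\,t/2}\sum_{j\ge0}2^{-j/12}\Big(\frac{2^jR}{\sigma}\Big)^{1/14}+\Big(\frac R\sigma\Big)^{1/12}
\lesssim b_0^{\,t/2}\Big(\frac R\sigma\Big)^{1/14}.
\end{aligned}
$$

The implied constant does not depend on $b_0$ or $t$. The induction therefore closes for sufficiently large $b_0$. ∎

### 3. Products of phase gates

Lemma 9 says little when the coefficients have very different sizes. To remove this restriction, we compare the mixer with its conjugate under a product of phase gates. Their difference is a field with bounded coefficients, whatever the phases are.

**Lemma 10.** *Let $U=e^{i\boldsymbol\alpha\cdot\mathbf Z}$, where $\boldsymbol\alpha$ has at most $K$ nonzero entries and $K\ge1$. Put $w_v=\sin2\alpha_v$, and suppose that $\mathbf w$ has Euclidean norm $\sigma\ge K^{0.44}$. Then*

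$$
|\operatorname{Tr}\rho_tU|\lesssim b_0^{\,t+1}K^{-1/2800}.
$$

*Proof.* Write $\rho=\rho_t$, $R=K^{0.4}$ and $L=K^{0.02}$. Let $B'=UBU^\dagger$ and

$$
A=B-B'=\sum_v\big[(1-\cos2\alpha_v)X_v+w_vY_v\big].
$$

Since $\rho$ commutes with $B$, every real $\eta$ satisfies

$$
\operatorname{Tr}\rho U=\operatorname{Tr}\rho\,e^{i\eta B}Ue^{-i\eta B}=\operatorname{Tr}\rho\,e^{i\eta B}e^{-i\eta B'}U .
$$

Take $\eta$ Gaussian with mean zero and variance $1/(2R^2)$, and put $M=\mathbb E\,e^{i\eta B}e^{-i\eta B'}$. By Cauchy–Schwarz, $|\operatorname{Tr}\rho U|^2\le\operatorname{Tr}\rho MM^\dagger$.

Let $\eta'$ be an independent copy of $\eta$, and let $u=\eta-\eta'$. Conjugating inside the trace by $e^{-i(\eta+\eta')B/2}$ gives

$$
\operatorname{Tr}\rho MM^\dagger=\mathbb E\operatorname{Tr}\rho\,e^{iuB/2}e^{-iuB'}e^{iuB/2}.
$$

The three factors cancel on qubits with $\alpha_v=0$. On the other qubits we apply Lemma 7, in which the commutators sum to zero. The product is therefore $e^{iuA}+O(K|u|^3)$. Since $u$ has variance $R^{-2}$,

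$$
|\operatorname{Tr}\rho U|^2\le\operatorname{Tr}\rho F(A/R)+O(K/R^3). \tag{C3}
$$

Next, let $A(\beta)=e^{i\beta B}Ae^{-i\beta B}$, $F_\beta=F(A(\beta)/R)$ and $T=\mathbb E_\beta F_\beta$. By invariance of $\rho$, the quantity $\operatorname{Tr}\rho F_{\beta_1}F_{\beta_2}$ depends only on $\beta_2-\beta_1$. Thus

$$
\big(\operatorname{Tr}\rho F(A/R)\big)^2=(\operatorname{Tr}\rho T)^2\le\operatorname{Tr}\rho T^2=\mathbb E_\beta\operatorname{Tr}\rho F_{-\beta}F_\beta . \tag{C4}
$$

The difference of the two fields is diagonal:

$$
A(-\beta)-A(\beta)=2\sin(2\beta)\,S,\qquad S=\mathbf w\cdot\mathbf Z .
$$

Let $\Pi=\mathbf 1[|S|\le LR]$, and insert $\Pi+(1-\Pi)$ to the left of $F_{-\beta}$. We bound the first part by Cauchy–Schwarz and the second by Lemma 8, with $\tau\le8K/R^3$:

$$
|\operatorname{Tr}\rho F_{-\beta}F_\beta|\lesssim(\operatorname{Tr}\rho\Pi)^{1/2}+(L|\sin2\beta|)^{-1/3}+(K/R^3)^{1/2}. \tag{C5}
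$$

Since $\sigma\le\sqrt K$, we have $LR=K^{0.42}\ge\sigma^{3/4}$. Also $LR/\sigma\le K^{-0.02}$. Lemma 9 then gives $\operatorname{Tr}\rho\Pi\le b_0^{\,t+1}K^{-1/350}$. Combining (C3)–(C5) with $K/R^3=K^{-0.2}$ yields

$$
|\operatorname{Tr}\rho U|^4\lesssim b_0^{(t+1)/2}K^{-1/700}.
$$

Taking fourth roots proves the lemma. ∎

### 4. Completing the proof

We may assume that $\mathbf a$ is an integer vector. Indeed, consider the equations $\mathbf a\cdot(\mathbf z-\mathbf z')=0$ and $a_v=0$ that it satisfies. They define a rational subspace, which contains rational points arbitrarily close to $\mathbf a$. A sufficiently close one has the same support and at least the same collision probability. We then clear denominators.

Take two copies of the state with the same angles. Their average over $\boldsymbol\beta$ is the state $\rho_t$ on $2N$ qubits, built from the diagonal unitaries $V_j\otimes V_j$. The vector $\tilde{\mathbf a}=(\mathbf a,-\mathbf a)$ has $K'=2K$ nonzero entries, and

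$$
\mathbb E_{\boldsymbol\beta}\sum_\ell\Pr[\mathbf a\cdot\mathbf z=\ell]^2
=\operatorname{Tr}\rho_t\,\mathbf 1[\tilde{\mathbf a}\cdot\mathbf Z=0]
=\mathbb E_\gamma\operatorname{Tr}\rho_t\,e^{i\gamma\tilde{\mathbf a}\cdot\mathbf Z}.
$$

Call $\gamma$ bad if $\sum_v\sin^2(2\gamma\tilde a_v)<K'^{\,0.88}$. In that case, at least half of the nonzero entries satisfy $|\sin2\gamma\tilde a_v|<\sqrt2\,K'^{-0.06}$. For each such entry, this event has probability at most $\sqrt2\,K'^{-0.06}$. By Markov's inequality, $\gamma$ is bad with probability $O(K'^{-0.06})$.

For bad $\gamma$ we bound the trace by $1$, and for all other $\gamma$ we apply Lemma 10. The total is $O(b_0^{\,t+1}K^{-1/2800})$. Absorbing the implied constant into $b$ proves Theorem 2. ∎

## Appendix D: Proof of Theorem 3

We follow the standard uniform-convergence argument for $\ell_1$-regularised regression [21].

Let $\widehat{\mathcal R}(g)$ be the first term of (2), and let $\mathcal R(g)$ be its expectation. Since $\mathbb E[y\mid\boldsymbol\theta]=C(\boldsymbol\theta)$, we have $\mathcal R(g)=\|C-g\|_2^2+\text{const}$.

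The function $\widehat{\mathcal R}$ is a quadratic form in $(\hat g,1)$. Its $(n+1)^2$ coefficients are averages of independent variables of modulus at most $1$. By Hoeffding's inequality, $m=O(\eta^{-2}\log(n/\delta))$ shots put them all within $\eta$ of their means, with probability at least $1-\delta$. On this event,

$$
|\widehat{\mathcal R}(g)-\mathcal R(g)|\le\eta\,(1+\|\hat g\|_1)^2\qquad\text{for all }g.
$$

Choose $\eta=\epsilon^6/(4\Gamma^2)$. The deviation is then at most $\epsilon^2$ whenever $\|\hat g\|_1\le\Gamma/\epsilon^2$.

A minimiser $g$ satisfies this norm bound, since $\lambda\|\hat g\|_1\le\widehat{\mathcal R}(0)\le1$. So does the polynomial $f$ of Theorem 1. We may take $f$ to be supported on $\Lambda$, because removing other modes increases neither its error nor its norm. Comparing the objective at $g$ and at $f$ gives

$$
\|C-g\|_2^2\le\|C-f\|_2^2+\lambda\Gamma+2\epsilon^2\le4\epsilon^2 .
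$$

This is the claimed bound. ∎

## Appendix E: Proofs of Corollaries 4 and 5

*Corollary 4.* Let $f$ be given by Theorem 1 with accuracy $\epsilon'$, and let $f_\eta$ be its average over the angle errors. It is obtained by multiplying each Fourier coefficient by $\prod_j\sin(k_j\eta)/(k_j\eta)$, with the factor read as $1$ when $k_j=0$. The box of errors occupies a fraction $(\eta/\pi)^{2p}$ of the torus, so Cauchy–Schwarz gives

$$
\sup|C_\eta-f_\eta|\le(\pi/\eta)^p\,\epsilon'.
$$

Choose $\epsilon'$ to make this at most $\epsilon/4$. Since $|C|\le1$, the function $C_\eta$ is $1/\eta$-Lipschitz in each coordinate. Minimising $f_\eta$ on a grid of spacing at most $\epsilon\eta/(4p)$ therefore gives the required point. The size of this grid does not depend on the instance. ∎

*Corollary 5.* For an unweighted graph, a term retained at step $t$ has frequency at most $2k_t$ in $\beta_t$ and at most $k_t^2+2k_tK_t$ in $\gamma_t$. Hence, for every $\epsilon'>0$, all depth-$p$ landscapes lie within $\epsilon'$ of a bounded subset of one finite-dimensional space. The set of these landscapes is thus totally bounded in $L^2$, and it contains a finite $\epsilon$-net. Choose a graph for each member of the net, and let $N_0$ be the largest of their sizes. ∎

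## Appendix F: Proof of Proposition 6

*Part 1.* On the span of $|{++}\rangle$ and $|{--}\rangle$, the operators $Z_1Z_2$ and $B/2$ act as the Pauli matrices $Z$ and $X$ of one qubit. In terms of rotations of the Bloch sphere,

$$
C=\mathbf e_z^{\mathsf T}R_x(4\beta_p)R_z(2\gamma_p)\cdots R_x(4\beta_1)R_z(2\gamma_1)\,\mathbf e_x .
$$

Each Fourier coefficient is a product of $2p+1$ overlaps between unit eigenvectors of $R_x$ and $R_z$. Each overlap has modulus at most $1/\sqrt2$, so each coefficient has squared modulus at most $2^{-2p-1}$.

After the last $z$-rotation, the $x$-coordinate has mean square at most $1/2$. The last $x$-rotation divides the remainder equally between $y$ and $z$, so $\|C\|_2^2\ge1/4$. An approximation with $s$ terms and error at most $1/4$ therefore requires $s\,2^{-2p-1}\ge1/4-1/16$.

*Part 2.* The depth-one formula [5] for the complete graph gives

$$
C(\gamma,\pi/4)=\tfrac12\big(1-\cos^{N-2}4\gamma\big).
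$$

Suppose that $g$ has $s$ terms, and restrict it to the line $\beta=\pi/4$. The restriction has at most $s$ frequencies, its coefficients have modulus at most $1.1$, and $|g(0)|\le0.1$.

Divide the unit circle into $70s$ equal arcs. By the pigeonhole principle, there is a set of $\gamma$ of relative measure at least $(70s)^{-s}$ on which each $e^{ik\gamma}$ stays in one arc. Translating this set to contain $0$ gives $|e^{ik\gamma}-1|\le1/(11s)$ for every frequency $k$.

On the translated set, $|g|\le0.2$. Hence $C\le0.3$ and $\cos^{N-2}4\gamma\ge0.4$. The last inequality holds on a set of measure $O(N^{-1/2})$, so $(70s)^s\gtrsim\sqrt N$. ∎

## Appendix G: Non-periodic cost functions

If the coefficients in (1) are real, $C$ need not be periodic in $\boldsymbol\gamma$. Define $\|\cdot\|_2$ by taking each $\gamma_t$ uniform in $[0,\Theta]$ and letting $\Theta\to\infty$. The approximation statements of Theorem 1 then hold with the same $\Gamma$, and with real frequencies.

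Only (B2) needs checking. The sum defining $q$ has finitely many distinct frequencies and bounded coefficients. Its cross terms therefore vanish as $\Theta\to\infty$, uniformly in the earlier angles. Theorem 2 already allows real vectors $\mathbf a$ and arbitrary diagonal layers, so the rest of Appendix B is unchanged. The size of $\Theta$ needed to approach the limit depends on the instance.
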